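# Finite Regret and Convergent Learning Beyond Strictly Contractive Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdelraouf, Piliouras and Shamma showed that continuous-time learning with finite regret converges to the Nash equilibrium of a strictly contractive game. We strengthen this theorem in two ways. First, we consider Follow-The-Regularized-Leader (FTRL) dynamics with stable linear filters of any order acting on payoffs and strategies. If the payoff filter is nonzero and the strategy filter is passive or absent, then no regret implies global convergence to a single Nash equilibrium in *every* contractive game. The equilibria need not be interior or isolated. Strict passivity of the payoff filter cannot replace the regret hypothesis, as we show by constructing a periodic orbit in a strongly contractive game. Second, for arbitrary learning models and an arbitrary continuous game, we determine the smallest set to which finite regret forces convergence. In particular, it forces essential convergence to a given point if and only if that point is a globally evolutionarily stable state.

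## I. INTRODUCTION

A regret bound compares cumulative rewards, so it does not directly describe the current strategy. In contractive games, no-regret learning brings the time average of play to equilibrium [1], but the strategy itself may cycle. This happens to FTRL in zero-sum games, although its regret is finite [2].

Passivity connects the two questions. A model that is passive from the payoff to the deviation from each fixed strategy has finite regret [3]. Abdelraouf, Piliouras and Shamma [4] used this to prove finite regret for a strategic higher-order variant of FTRL (their Theorem 3), and showed that latency destroys it (Theorem 5). Their convergence result (Theorem 6) states that finite regret implies global convergence in strictly contractive games. Strictness excludes zero-sum games and games with several equilibria.

More is known for particular models. Dual averaging converges under strict variational stability [5], and second-order mirror descent converges given an interior variationally stable state [6]. Replicator dynamics with a first-order anticipatory payoff filter earns at least as much as standard replicator dynamics, so it has finite regret [7]. Abdelraouf, Gupta and Shamma [8] study general strictly passive payoff filters. They obtain local convergence to isolated interior equilibria of contractive games and global results for symmetric matrix games, and they leave global convergence beyond that class open. Passivity of the filter is necessary for local stability in all contractive games [9]. In discrete time, Orabona [10] proved that optimistic multiplicative weights converges in smooth convex-concave problems without uniqueness or interiority assumptions.

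The contributions of this paper are as follows. The main results are Theorems 3 and 4.

- As preparation, we determine which pairs of payoff and strategy filters give FTRL finite regret at all learning rates (Sections IV and V).
- We prove that, for these models, no regret implies global convergence in every continuous contractive game and every Lipschitz pseudo-contractive game, under the filter conditions of Theorem 3. Among payoff-based models, the only exception is standard FTRL itself (Section VI).
- We show that the local theorem of [8] for strictly passive filters does not hold globally (Section VI).
- We replace strict contractiveness in [4, Theorem 6] by a necessary and sufficient condition, with no assumption on the structure of the model (Theorem 4, Section VII).

## II. NOTATION

Throughout, $n\ge2$. The probability simplex is $\Delta_n$, its vertices are $e_i$, and $\mathbf 1$ is the vector of ones. The Euclidean norm is $\|\cdot\|$, vector inequalities are componentwise, and $\mathrm j$ is the imaginary unit. We write $\operatorname{lse}(w)=\log\sum_i e^{w_i}$, and $\sigma=\nabla\operatorname{lse}$ is the softmax map. The mean of a periodic function $f$ is $\overline f$.

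Transfer functions are real rational, and *stable* means that all poles have negative real part. A scalar transfer function acts on a vector signal coordinatewise.

## III. BACKGROUND

### A. Online Learning and Regret

A learning model, started from an initial state, causally maps continuous payoffs $p(t)\in\mathbb R^n$ to continuous strategies $x(t)\in\Delta_n$. Its regret against $y\in\Delta_n$ is
$$R_T(y)=\int_0^T p^\top(y-x)\,dt .$$
The model has *finite regret* if $\sup_{T,y}R_T(y)<\infty$ for every $p$. It has *no regret* if $\limsup_T R_T(y)/T\le0$ for every $y$ and every bounded $p$. It has *linear regret* if $\liminf_T R_T(y)/T>0$ for some $y$ and some bounded $p$.

We fix a $\mu$-strongly convex regularizer $h:\Delta_n\to\mathbb R$ that is Hölder continuous:
$$|h(x)-h(y)|\le K\|x-y\|_\infty^{\alpha}\qquad\text{for some }\alpha\in(0,1).$$
This covers the entropic and Tsallis regularizers, and all strongly convex functions that are $C^1$ on $\Delta_n$. Define
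$$h^*(w)=\max_{y\in\Delta_n}\{w^\top y-h(y)\},\qquad \Phi_y(w)=h(y)+h^*(w)-w^\top y,$$
and let $C(w)$ be the maximizer. For the entropy, $C=\sigma$. It is standard that $C=\nabla h^*$ is Lipschitz, that its range contains the relative interior of $\Delta_n$, and that
$$\Phi_y(w)\ge\tfrac\mu2\|C(w)-y\|^2 \tag{1}$$
(see [5]).

**Lemma 1.**

(a) If $x=C(w)$, then $x_l^{1-\alpha}(w_i-w_l)\le K$ for all $i,l$.

(b) If $C(w^k)\to y$, then $\Phi_y(w^k)\to0$.

*Proof.* Comparing the maximizer $x$ with $x+x_l(e_i-e_l)$ gives $x_l(w_i-w_l)\le Kx_l^\alpha$, which proves (a). For (b), put $x^k=C(w^k)$. For large $k$, the point $2x^k-y$ belongs to $\Delta_n$. Comparing $x^k$ with it gives
$$0\le\Phi_y(w^k)\le h(y)-2h(x^k)+h(2x^k-y)\to0.\qquad∎$$

### B. Passivity

A model is *passive from $p$ to $x-y$* if $\int_0^Tp^\top(x-y)\,dt$ has a lower bound independent of $p$ and $T$. A stable proper transfer function $H$ is *passive* if $\operatorname{Re}H(\mathrm j\omega)\ge0$ for all real $\omega$.

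We use the positive real lemma [11, Lemma 6.2]. If $(A,B,C_H,D)$ is a minimal realization of a passive $H$, there are matrices $P\succ0$, $L$, $W$ with
$$PA+A^\top P=-L^\top L,\qquad PB=C_H^\top-L^\top W,\qquad W^\top W=2D.$$
The stable filter $Q(s)=W+L(sI-A)^{-1}B$ then satisfies $\|Q(\mathrm j\omega)\|^2=2\operatorname{Re}H(\mathrm j\omega)$.

Suppose also that $H(0)=0$. Let $v=H(s)x$ have state $\zeta=(\zeta_1,\dots,\zeta_n)$, and let $\zeta^y$ be the equilibrium state for the constant input $y$. The function $S_y=\frac12\sum_i(\zeta_i-\zeta_i^y)^\top P(\zeta_i-\zeta_i^y)$ obeys
$$\dot S_y=v^\top(x-y)-\tfrac12\|o_y\|^2, \tag{2}$$
where $o_y$ is the output of $Q$ with input $x-y$ and state $\zeta-\zeta^y$. For $H=0$, take $S_y=0$ and $o_y=0$.

### C. Population Games

A game is a continuous map $F:\Delta_n\to\mathbb R^n$. Its excess payoff is
$$r(x)=F(x)-\big(x^\top F(x)\big)\mathbf 1,\qquad\text{so that}\qquad y^\top r(x)=F(x)^\top(y-x).$$
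The set of Nash equilibria $\mathbb{NE}(F)=\{x:r(x)\le0\}$ is nonempty and compact. A *closed-loop trajectory* of a model is one with $p=F(x)$.

The game is *contractive* if $(x-y)^\top(F(x)-F(y))\le0$ for all $x,y$. It is *strictly* contractive if the inequality is strict for $x\ne y$, and *strongly* contractive if the left side is at most $-c\|x-y\|^2$ for some $c>0$. Every contractive game is *pseudo-contractive*, meaning that
$$F(y)^\top(x-y)\le0\quad\Longrightarrow\quad F(x)^\top(x-y)\le0.$$
A point $x^*$ is a *globally evolutionarily stable state* (GESS) if $F(x)^\top(x^*-x)>0$ for all $x\ne x^*$ [12].

## IV. PASSIVITY AND NO-REGRET

Let $g$ be stable and strictly proper, let $H$ be stable and proper, and let $\eta>0$. The higher-order FTRL model is
$$u=p-v,\qquad v=H(s)x,\qquad \dot z=u,\qquad w=\eta\big(z+g(s)u\big),\qquad x=C(w). \tag{3}$$
The payoff filter $g$ and the strategy filter $H$ have minimal realizations, with states $\xi$ and $\zeta$. The initial state $(z,\xi,\zeta)(0)$ is arbitrary. Write $G(s)=1/s+g(s)$.

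Standard FTRL is the case $g=H=0$. The strategic variant of [4] has $g=0$ and $H=\gamma s/(s+\lambda)$. The payoff-based models of [7]–[9] have $H=0$ and $C=\sigma$.

Whenever $1/(1+sg(s))$ is proper and stable, write
$$\frac1{1+sg(s)}=d+\int_0^\infty e^{-s\tau}\ell(\tau)\,d\tau,\qquad \nu=-\dot\ell .$$
The functions $\ell,\nu$ are smooth and decay exponentially, and $d+\int_0^\infty\ell=1$. Integration by parts gives
$$\frac1{G(s)}=ds+\int_0^\infty(1-e^{-s\tau})\,\nu(\tau)\,d\tau. \tag{4}$$

**Definition 1.** The filter $g$ is *admissible* if $1/(1+sg(s))$ is proper and stable, $d>0$, and $\nu\ge0$.

For an admissible filter, $\ell\ge0$, and $\nu\equiv0$ only if $g=0$. The condition is classical. It says that $1/G$ is a Bernstein function, or that the impulse response of $G$ is completely positive in the sense of Clément and Nohel [13]. The convexity argument in the next proof is the one behind Zames–Falb multipliers [14].

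**Theorem 1.** *If $g$ is admissible, $H$ is passive and $H(0)=0$, then (3) is passive from $p$ to $x-y$ for every $y\in\Delta_n$, and it has finite regret.*

*Proof.* We first give the trajectory a past. By controllability, some continuous $u$ on $[-1,0]$ steers $\xi$ from zero to $\xi(0)$. Set $u=0$ and $\xi=0$ before time $-1$, solve $\dot z=u$ backward, and define $w$ and $x=C(w)$ as in (3). This extension depends only on the initial state. It is Lipschitz on $(-\infty,0]$ and constant on $(-\infty,-1]$.

Now $w-w(-1)$ is the response of $\eta G$ to $u$ from rest, so (4) gives
$$\eta u(t)=d\,\dot w(t)+\int_0^\infty\nu(\tau)\big(w(t)-w(t-\tau)\big)\,d\tau. \tag{5}$$
For $t\ge0$, define
$$V_y(t)=\frac1\eta\Big[d\,\Phi_y(w(t))+\int_0^\infty\ell(\tau)\Phi_y(w(t-\tau))\,d\tau\Big]+S_y(t).$$
By (1),
$$V_y(t)\ge\frac{d\mu}{2\eta}\|x(t)-y\|^2. \tag{6}$$
The derivative of the bracket is
$$d\,(x-y)^\top\dot w+\int_0^\infty\nu(\tau)\big[\Phi_y(w(t))-\Phi_y(w(t-\tau))\big]d\tau .$$
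For $x=C(w)$ and any $w'$, the definition of $\Phi$ gives
$$\Phi_y(w)-\Phi_y(w')=(x-y)^\top(w-w')-\Phi_x(w').$$
Combining this identity with (1), (2), (5) and $u+v=p$, we obtain
$$\dot V_y\le p^\top(x-y)-\frac\mu{2\eta}\int_0^\infty\nu(\tau)\|x(t)-x(t-\tau)\|^2d\tau-\frac12\|o_y\|^2 . \tag{7}$$
Hence $R_T(y)\le V_y(0)$. This bound is independent of $p$ and $T$, and continuous in $y$. ∎

**Example 1.** Every filter $g(s)=\sum_{k=1}^m a_k/(s+b_k)$ with $a_k,b_k>0$ is admissible. To see this, take the $b_k$ distinct. On the real axis, $1+sg(s)$ has positive derivative away from its poles and equals $1$ at zero. It therefore has $m$ simple negative zeros, and its reciprocal has positive residues there. Thus $\ell$ is a positive combination of decaying exponentials, and $d=1/(1+\sum_k a_k)$. The case $m=1$ is the anticipatory filter of [7].

## V. FINITE REGRET FRAGILITY

The conditions of Theorem 1 are also necessary, for every regularizer and already for two actions.

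**Theorem 2.** *From every initial state, the model (3) has linear regret*

(i) *for every $\eta>0$, if $g$ is not admissible or $H(0)\ne0$;*

(ii) *for all sufficiently large $\eta$, if $H$ is not passive.*

*Proof.* Fix $\eta$ and an initial state from which the model does not have linear regret.

*Step 1: a periodic test.* Call $(q,\phi)$ a *periodic pair* if both functions are smooth with a common period $2\pi/\omega$, $\overline q=0$, and their Fourier coefficients satisfy
$$\hat\phi_k=G(\mathrm jk\omega)\hat q_k\qquad(k\ne0).$$
The mean of $\phi$ is unrestricted. Let $(\eta u,w)$ be an $\mathbb R^n$-valued periodic pair, let $x=C(w)$, and let $v$ be the periodic response of $H$ to $x$.

From the given initial state, drive the integrator and $g$ by $u+u_0$, where $u_0$ is continuous with compact support. Choose $\int u_0$ so that the integrator acquires the required mean. By stability of the filters, the resulting signals $\tilde w,\tilde x,\tilde v$ approach $w,x,v$ exponentially. They form the trajectory of (3) under the bounded payoff $p=u+u_0+\tilde v$. Its average regret tends to $\overline{(u+v)^\top(y-x)}$. Therefore
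$$\overline{(u+v)^\top(x-y)}\ge0\qquad\text{for all }y\in\Delta_n. \tag{8}$$

Take $u=0$ and a constant $w$ for which $x$ is interior and nonuniform. Then (8) reads $H(0)\,x^\top(x-y)\ge0$. The factor $x^\top(x-y)$ takes both signs, so $H(0)=0$. Consequently $\overline v=0$ for every periodic pair, and (8) becomes
$$\overline{u^\top x}+\overline{v^\top x}\ge0. \tag{9}$$

Let $(q,\phi)$ be a scalar periodic pair such that $\phi$ has finitely many zeros per period. Apply (9) to $(\eta u,w)=(aq\,e_1,a\phi\,e_1)$, divide by $a$, and let $a\to\infty$. The term $\overline{v^\top x}$ stays bounded. By Lemma 1(a), $x_1\to1$ where $\phi>0$ and $x_1\to0$ where $\phi<0$. Thus
$$\overline{q\,1_{\{\phi>0\}}}\ge0. \tag{10}$$

*Step 2: $G$ has no imaginary zeros.* Suppose $G(\mathrm j\omega)=0$ with $\omega>0$. Put
$$\phi_m(t)=1+(2+\cos\omega t)\cos m\omega t.$$
Since $G$ has finitely many zeros, $\phi_m$ belongs to a periodic pair $(q_m,\phi_m)$ for all large integers $m$. Any real multiple of $\cos\omega t$ can be added to $q_m$, so (10) forces $\overline{\cos(\omega t)1_{\{\phi_m>0\}}}=0$.

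Averaging over the fast oscillation shows that, as $m\to\infty$, this mean tends to
$$\overline{\cos(\omega t)f(\cos\omega t)},\qquad f(c)=\frac1\pi\arccos\frac{-1}{2+c}.$$
The function $f$ is strictly decreasing, so the limit is negative. This is a contradiction.

*Step 3: the representation (4) holds with $d>0$.* For $\phi=\cos\omega t$ and $q=\operatorname{Re}(e^{\mathrm j\omega t}/G(\mathrm j\omega))$, the left side of (10) is $\pi^{-1}\operatorname{Re}(1/G(\mathrm j\omega))$. Hence $\operatorname{Re}g\ge0$ on the imaginary axis and, by the minimum principle, in the right half-plane. It follows that $\operatorname{Re}G(s)>0$ when $\operatorname{Re}s>0$.

Together with Step 2, this shows that $1+sg(s)=sG(s)$ has no zero with $\operatorname{Re}s\ge0$. Its limit as $s\to+\infty$ is finite and at least $1$. Its reciprocal is therefore proper and stable, with $d>0$.

*Step 4: $\nu\ge0$.* Otherwise $\nu<0$ on an interval $I=[\tau_0-2\delta,\tau_0+2\delta]\subset(0,\infty)$. For a sufficiently large period $\Pi>2\tau_0$, the function $\nu_\Pi(\tau)=\sum_{k\ge0}\nu(\tau+k\Pi)$ is also negative on $I$.

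Let $b\ge0$ be a nonzero smooth $\Pi$-periodic function supported, modulo $\Pi$, in $(-\tau_0-\delta,-\tau_0+\delta)$. For $a\ge0$, set
$$\phi_a(t)=\cos(2\pi t/\Pi)-\cos(2\pi\delta/\Pi)-a\,b(t).$$
Modulo $\Pi$, this function is positive exactly on $(-\delta,\delta)$ and vanishes only at $\pm\delta$. By (4), it forms a periodic pair with
$$q_a(t)=d\,\dot\phi_a(t)+\int_0^\Pi\nu_\Pi(\tau)\big(\phi_a(t)-\phi_a(t-\tau)\big)d\tau.$$
Since $b$ vanishes on $[-\delta,\delta]$,
$$\int_{-\delta}^{\delta}q_a\,dt=\int_{-\delta}^{\delta}q_0\,dt+a\int_{-\delta}^{\delta}\int_I\nu_\Pi(\tau)b(t-\tau)\,d\tau\,dt .$$
This tends to $-\infty$ as $a\to\infty$, contradicting (10). So $g$ is admissible, and (i) is proved.

*Step 5: proof of (ii).* By (i), we may assume that $g$ is admissible and $H(0)=0$. Suppose $\operatorname{Re}H(\mathrm j\omega)<0$. For small $\epsilon>0$, the interior path $x^\circ=\mathbf 1/n+\epsilon\cos(\omega t)(e_1-e_2)$ and its periodic response $v^\circ$ satisfy
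$$\overline{(v^\circ)^\top x^\circ}=\epsilon^2\operatorname{Re}H(\mathrm j\omega)<0.$$
This mean is continuous in the path for the $L^2$ norm over a period. Approximate $x^\circ$ by an interior step function, choose preimages of its values under $C$, and smooth them. We obtain a smooth periodic $w$, independent of $\eta$, for which $x=C(w)$ has $\overline{v^\top x}<0$. The matching input $u$, given by (5), is $O(1/\eta)$. Hence (9) fails for all large $\eta$. ∎

Latency corresponds to $g=-1/(s+\lambda)$, for which $1/(1+sg)$ is improper. Thus Theorem 2 contains [4, Theorem 5].

> **Summary of regret properties.** The following are equivalent for (3): no regret for all $\eta>0$; finite regret for all $\eta>0$; and admissibility of $g$ together with passivity of $H$ and $H(0)=0$.

## VI. CONVERGENCE IN CONTRACTIVE GAMES

Theorem 2 shows that a no-regret model with a nonzero payoff filter must have $\nu\ge0$ and $\nu\not\equiv0$. The resulting dissipation in (7) takes the place of strict contractiveness.

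**Theorem 3.** *Suppose that (3) has no regret from some initial state, and that $H$ is passive (for instance, $H=0$). Assume that*
$$g\ne0\qquad\text{or}\qquad\operatorname{Re}H(\mathrm j\omega)>0\ \text{ for all }\omega\ne0.$$
*Let $F$ be contractive, or Lipschitz and pseudo-contractive. Then, from every initial state and along every closed-loop trajectory, $x(t)$ converges to a Nash equilibrium of $F$.*

The main difficulty is to exclude limit points on the boundary at which an unused action is profitable. Orabona [10] treats this difficulty for optimistic multiplicative weights by controlling the accumulated weight of such actions. Step 4 follows the same idea, with Lemma 1(a) in place of multiplicative growth.

*Proof.* By Theorem 2(i), $g$ is admissible and $H(0)=0$, so (6) and (7) apply. Since $x$ and $F(x)$ are bounded and the filters are stable, $\zeta,v,u,\xi$ and $\dot w$ are bounded. Trajectories therefore exist for all time, and the extended signals $w,x$ are Lipschitz on $\mathbb R$.

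For $x^*\in\mathbb{NE}(F)$, we have $F(x)^\top(x-x^*)\le0$. By (7), $V_{x^*}$ is nonincreasing and
$$\int_0^\infty\!\!\int_0^\infty\nu(\tau)\|x(t)-x(t-\tau)\|^2d\tau\,dt<\infty,\qquad\int_0^\infty\|o_{x^*}\|^2dt<\infty. \tag{11}$$

*Step 1: the strategy varies slowly.* Let $t_k\to\infty$. By the Arzelà–Ascoli theorem, a subsequence of $x(t_k+\cdot)$ converges locally uniformly to some $\chi:\mathbb R\to\Delta_n$. We show that $\chi$ is constant.

If $g\ne0$, then $\nu>0$ on an interval. By (11) and Fatou's lemma, every $\tau$ in that interval is a period of the continuous function $\chi$. So $\chi$ is constant.

In the other case, $Q(\mathrm j\omega)\ne0$ for $\omega\ne0$. By dominated convergence, $o_{x^*}(t_k+\cdot)$ tends to the convolution of $\chi-x^*$ with the impulse response of $Q$. This convolution vanishes by (11). The distributional Fourier transform of $\chi-x^*$ is therefore supported at zero. Thus $\chi$ is a bounded polynomial, and again it is constant.

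We conclude that
$$x(t+\tau)-x(t)\to0\quad\text{as }t\to\infty,\text{ locally uniformly in }\tau\in\mathbb R. \tag{12}$$
If a stable linear system has a bounded input satisfying (12), its state approaches the equilibrium state for the current input. This follows from variation of constants and dominated convergence. Applied to $H$, it gives $\zeta(t)-\zeta^{x(t)}\to0$ and $v\to0$. The input $u=F(x)-v$ then also satisfies (12), so $\dot\xi\to0$. Hence
$$\dot w(t)-\eta F(x(t))\to0. \tag{13}$$

*Step 2: if $t_k\to\infty$ and $x(t_k)\to y$, then $V_y(t_k)\to0$.* By (12) and Lemma 1(b), $\Phi_y(w(t_k-\tau))\to0$ for each $\tau\ge0$. Since $\Phi_y$ and $w$ are Lipschitz, these values are bounded by a constant times $1+\tau$, uniformly in $k$. Dominated convergence handles the integral in $V_y$. Finally, $\zeta(t_k)\to\zeta^y$, so $S_y(t_k)\to0$.

*Step 3: if $t_k\to\infty$, $x(t_k)\to y$, $y_i>0$ and $F_l(y)>F_i(y)$, then*
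$$(w_i-w_l)(t_k)\to\infty\qquad\text{and}\qquad y_l=0. \tag{14}$$
For fixed $\tau>0$, Lemma 1(a) and (12) give $\limsup_k(w_l-w_i)(t_k+\tau)\le Ky_i^{\alpha-1}$. Integrating (13) over $[t_k,t_k+\tau]$ yields
$$\liminf_k\,(w_i-w_l)(t_k)\ge\eta\tau\big(F_l(y)-F_i(y)\big)-Ky_i^{\alpha-1}.$$
Since $\tau$ is arbitrary, the first assertion follows. Lemma 1(a) gives the second.

*Step 4: every limit point is a Nash equilibrium.* Let $x(t_k)\to y$ with $t_k\to\infty$, and fix $i$ with $y_i>0$. By Step 3, all actions in the support of $y$ have payoff $F_i(y)$. Set
$$J=\{l:F_l(y)>F_i(y)\}=\{l:r_l(y)>0\},$$
and suppose that $J\ne\emptyset$. There is a constant $c_0$ such that
$$F(x)^\top(x-y)\le c_0\sum_{l\in J}x_l\qquad\text{for all }x\in\Delta_n. \tag{15}$$
For contractive $F$, this holds because the left side is at most $F(y)^\top(x-y)=x^\top r(y)$. For Lipschitz pseudo-contractive $F$, it holds because the left side is Lipschitz in $x$ and nonpositive on the face $\{x:x_l=0\text{ for }l\in J\}$.

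Choose $\varrho,c>0$ such that, on $U=\{x\in\Delta_n:\|x-y\|\le\varrho\}$,
$$x_i\ge y_i/2,\qquad \eta\big(F_l(x)-F_i(x)\big)\ge2c\quad(l\in J).$$
By (13), $\dot w_l-\dot w_i\ge c$ for $l\in J$ whenever $t$ is large and $x(t)\in U$. The trajectory cannot remain in $U$ forever, since Lemma 1(a) would then force $x_i\to0$.

For large $k$, let $t_k'$ be the first time after $t_k$ at which $\|x-y\|=\varrho$. Along a subsequence, $x(t_k')\to y'\in U$. Applying (14) at $y'$ gives
$$a_k:=\min_{l\in J}(w_i-w_l)(t_k')\to\infty .$$
For $t\in[t_k,t_k']$ and $l\in J$, we have $(w_i-w_l)(t)\ge a_k+c(t_k'-t)$. With $\beta=1/(1-\alpha)>1$, Lemma 1(a) gives
$$\int_{t_k}^{t_k'}x_l\,dt\le K^\beta\int_0^\infty(a_k+c\tau)^{-\beta}d\tau\to0 .$$
By (7), (15) and Step 2,
$$V_y(t_k')\le V_y(t_k)+c_0\sum_{l\in J}\int_{t_k}^{t_k'}x_l\,dt\to0.$$
But (6) gives $V_y(t_k')\ge d\mu\varrho^2/(2\eta)$. This contradiction shows that $J=\emptyset$.

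*Step 5: the limit is unique.* Take any limit point $y$. It is a Nash equilibrium, so $V_y$ is nonincreasing. By Step 2, its limit is zero. Now (6) gives $x(t)\to y$. ∎

**Remark 1.** For $H=0$, the condition $g\ne0$ cannot be removed. Under standard FTRL in Rock–Paper–Scissors, $\Phi_{x^*}(w)$ is constant. By (1) and Lemma 1(b), no trajectory with $x(0)\ne x^*$ converges to $x^*$. In contrast, all filters of Example 1 give global convergence. These include $g=1/(s+1)+1/(s+2)$, for which [8, Example 1] obtains local convergence in this game.

It is natural to ask whether strict passivity of $g$, the hypothesis of the local theorem in [8], can replace no regret. It cannot.

**Proposition 1.** *Let $C=\sigma$, $H=0$, $\eta=1$ and*
$$g(s)=\frac{2s+1}{s^2+s+6}.$$
*Then $\operatorname{Re}g(\mathrm j\omega)>0$ for all $\omega$. Nevertheless, for all large $n$ there is a $C^\infty$ strongly contractive game with equilibrium $\mathbf 1/n$ in which (3) has a nonconstant periodic strategy trajectory.*

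*Proof.* We have $\operatorname{Re}g(\mathrm j\omega)=(6+\omega^2)/((6-\omega^2)^2+\omega^2)>0$, as well as $G(\mathrm j)=(7-17\mathrm j)/26$ and $G(2\mathrm j)=(5+\mathrm j)/4$. The function
$$\phi(t)=2-(1-\cos t)(2+\sin t)=\operatorname{Re}\big[(2+\mathrm j)e^{\mathrm jt}-\tfrac{\mathrm j}2e^{2\mathrm jt}\big]$$
has a unique maximum modulo $2\pi$, at zero. It forms a periodic pair with
$$q(t)=\operatorname{Re}\big[q_1e^{\mathrm jt}+q_2e^{2\mathrm jt}\big],\qquad q_1=\frac{-3+41\mathrm j}{13},\qquad q_2=\frac{-1-5\mathrm j}{13}.$$
Let $\theta_i=2\pi i/n$ and $a>0$. The signals
$$p_i(t)=a\,q(t-\theta_i),\qquad w_i(t)=a\,\phi(t-\theta_i),\qquad x(t)=\sigma(w(t))$$
form a trajectory of (3) from a suitable initial state. It remains to construct a game with $F(x(t))=p(t)$.

Define $E:\mathbb R^n\to\mathbb C^2$ by $E_ky=\sum_iy_ie^{\mathrm jk\theta_i}$, $k=1,2$. For the real inner product on $\mathbb C^2$, its adjoint is $(E^*b)_i=\operatorname{Re}\sum_kb_ke^{-\mathrm jk\theta_i}$. By convergence of Riemann sums, as $n\to\infty$,
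$$E_kx(t)\to m_ke^{\mathrm jkt}\ \text{ in }C^1,\qquad m_k=\frac{\int_0^{2\pi}e^{a\phi(\theta)-\mathrm jk\theta}d\theta}{\int_0^{2\pi}e^{a\phi(\theta)}d\theta}.$$
As $a\to\infty$, $m_k\to1$. Fix $a$ and $c>0$ such that $|m_1|>1/2$ and both diagonal entries of $\Lambda=\operatorname{diag}(aq_k/m_k)$ have real part at most $-2c$. Then
$$p(t)=E^*\big(\Lambda Ex(t)+\delta(t)\big),$$
where $\delta$ is smooth and periodic, and tends to zero in $C^1$ as $n\to\infty$.

For large $n$, $|E_1x(t)|>1/2$, and $t\mapsto\arg E_1x(t)$ is a diffeomorphism of the circle with derivative at least $1/2$. For $b\in\mathbb C\setminus\{0\}$, let $t(b)$ be the time at which $\arg E_1x(t)=\arg b$. Fix a smooth cutoff $\kappa$ equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. For a smooth $2\pi$-periodic function $f$, define
$$\tilde f(b)=\kappa(|b|)f(t(b)),\qquad\tilde f(0)=0.$$
This function is smooth and satisfies $\tilde f(E_1x(t))=f(t)$. Its Lipschitz constant is at most an absolute constant times $\|f\|_{C^1}$.

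Take $n$ so large that $\tilde\delta$ is $c$-Lipschitz. Let $L_0$ be a Lipschitz constant of $\tilde x$, choose $0<\epsilon\le2c/L_0^2$, and set
$$F(y)=E^*\big(\Lambda Ey+\tilde\delta(E_1y)\big)-\epsilon\big(y-\tilde x(E_1y)\big).$$
Then $F(x(t))=p(t)$. For $b=y-y'$,
$$b^\top\big(F(y)-F(y')\big)\le-c\|Eb\|^2-\epsilon\|b\|^2+\epsilon L_0\|Eb\|\|b\|\le-\tfrac\epsilon2\|b\|^2 .$$
Finally, $E\mathbf 1=0$ gives $F(\mathbf 1/n)=-\epsilon\mathbf 1/n$, so $\mathbf 1/n$ is the Nash equilibrium. ∎

## VII. REGRET-BASED CLASSIFICATION OF GAMES

We now return to the setting of [4, Theorem 6], where nothing is known about the model except that its regret is finite. For any continuous game, define
$$\mathcal M=\{y\in\Delta_n:\ y^\top r(x)\ge0\ \text{ for all }x\in\Delta_n\},$$
$$\mathcal L=\{x\in\Delta_n:\ y^\top r(x)=0\ \text{ for all }y\in\mathcal M\}.$$
The compact convex set $\mathcal M$ consists of the globally neutrally stable states [12], also called Minty solutions. If it is empty, then $\mathcal L=\Delta_n$. We always have
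$$\mathcal M\subseteq\mathbb{NE}(F)\subseteq\mathcal L. \tag{16}$$
For the first inclusion, take $x=y+s(x'-y)$, divide by $s$ and let $s\downarrow0$. The second holds because $r\le0$ at an equilibrium. In contractive games, $\mathcal M=\mathbb{NE}(F)$.

A trajectory *converges essentially* to a closed set if it spends finite total time outside each neighborhood of that set. For uniformly continuous trajectories this is ordinary convergence: a visit at distance $\epsilon$ forces a stay of fixed length at distance at least $\epsilon/2$.

**Theorem 4.** *Let $F$ be a continuous game, and let $S\subseteq\Delta_n$ be nonempty and closed. The following are equivalent:*

(a) *every closed-loop trajectory of every finite-regret model converges essentially to $S$;*

(b) $\mathcal L\subseteq S$.

*If $F$ is contractive or $\mathcal M=\emptyset$, they are also equivalent to:*

(c) *every Lipschitz closed-loop trajectory of every finite-regret model converges to $S$.*

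Sufficiency of (b) is the familiar variational stability argument (compare [4], [5]), so the substance is the converse. Its Step 1 uses the known device of following a prescribed path with a no-regret fallback [15].

*Proof.* When $\mathcal M\ne\emptyset$, fix $y^0$ in its relative interior. A linear function that is nonnegative on $\mathcal M$ and zero at $y^0$ vanishes on $\mathcal M$. Hence the continuous function $\psi(x)=(y^0)^\top r(x)$ is nonnegative and has zero set $\mathcal L$. Finite regret against $y^0$ gives $\int_0^\infty\psi(x(t))\,dt<\infty$, which implies essential convergence to $\mathcal L$. This proves (b)⇒(a), the case $\mathcal M=\emptyset$ being trivial. Clearly (a)⇒(c).

For the converses, fix $\bar x\in\mathcal L\setminus S$. We construct a finite-regret model with a closed-loop trajectory that spends infinite time at $\bar x$.

*Step 1: realizing a path.* Suppose that $\chi:[0,\infty)\to\Delta_n$ is continuous and that
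$$\rho^\chi(t)=\int_0^tr(\chi(\tau))\,d\tau\quad\text{is bounded above}. \tag{17}$$
Choose $b\ge\sup_t\operatorname{lse}(\rho^\chi(t))$. Let $\kappa:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,b]$ and to $0$ on $[b+1,\infty)$. Consider the model with state $(\theta,\rho)\in[0,\infty)\times\mathbb R^n$ given by
$$\dot\theta=1,\qquad\dot\rho=p-(p^\top x)\mathbf 1,\qquad x=\kappa(\operatorname{lse}\rho)\,\chi(\theta)+\big(1-\kappa(\operatorname{lse}\rho)\big)\sigma(\rho).$$
When $\operatorname{lse}\rho\ge b+1$, its time derivative is $\sigma(\rho)^\top p-p^\top x=0$. So $\rho$ is bounded above, uniformly over payoffs. Since $R_T(y)=y^\top(\rho(T)-\rho(0))$, the model has finite regret from every initial state. From the zero state, $x=\chi$ and $\rho=\rho^\chi$ solve the closed loop.

It therefore suffices to find a path that satisfies (17) and spends infinite time at $\bar x$. Write
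$$B=\max_x\|r(x)\|_\infty,\qquad m(R)=\max_{y\in\mathcal M}y^\top R,$$
with $m=-\infty$ if $\mathcal M$ is empty.

*Step 2: reducing accumulated regret.* For every $R\in\mathbb R^n$ and every real $a>m(R)$, there are finitely many points $x^l\in\Delta_n$ and durations $T_l\ge0$ with
$$R+\sum_lT_l\,r(x^l)\le a\mathbf 1. \tag{18}$$
To prove this, let $\mathcal K$ be the convex cone generated by $r(\Delta_n)$. If (18) cannot be met, then $R+\mathcal K$ is disjoint from the open convex set $\{R':R'<a\mathbf 1\}$. Separation gives $y\in\Delta_n$ with $y^\top(R+R'')\ge a$ for all $R''\in\mathcal K$. Since $\mathcal K$ is a cone, $y\in\mathcal M$ and $y^\top R\ge a$. This contradicts $a>m(R)$.

*Step 3: the case $\mathcal M=\emptyset$.* Apply (18) with $R=0$ and $a=-1$. Travel at unit speed around a polygon through $\bar x$ and the points $x^l$, resting for one time unit at $\bar x$ and for $NT_l$ units at $x^l$. For large $N$, the integral of $r$ over one circuit is nonpositive. Periodic repetition gives a Lipschitz path satisfying (17).

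*Step 4: the case $\mathcal M\ne\emptyset$.* Put $a_k=1-2^{-k}$. We build a piecewise constant path in rounds $k=0,1,\dots$, such that $\rho^\chi\le a_k\mathbf 1$ at the start of round $k$.

First rest at $\bar x$ for one time unit, and let $R$ be the resulting value of $\rho^\chi$. Then $R\le(1+B)\mathbf 1$. Moreover $m(R)\le a_k$, because $\bar x\in\mathcal L$. Apply (18) with $a=a_{k+1}$, and cycle $N$ times through the points $x^l$ with durations $T_l/N$. For large $N$, $\rho^\chi$ stays within distance $1$ of the segment from $R$ to its final value. Hence $\rho^\chi\le(2+B)\mathbf 1$ throughout the round, and $\rho^\chi\le a_{k+1}\mathbf 1$ at its end.

Each round lasts at least one time unit and has finitely many jumps. Replace the jumps by linear interpolation on disjoint intervals of total length at most $1$. The resulting continuous path spends infinite time at $\bar x$, and each coordinate of $\rho^\chi$ changes by at most $2B$. This completes (a)⇒(b).

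*Step 5: a Lipschitz path for contractive $F$.* The segment from $y^0$ to $\bar x$ lies in $\mathcal L$. Indeed, for $x^s=y^0+s(\bar x-y^0)$ with $0\le s\le1$, contractiveness gives
$$0\le\psi(x^s)=sF(x^s)^\top(y^0-\bar x)\le sF(\bar x)^\top(y^0-\bar x)=0.$$
We use rounds with the same invariant as in Step 4. Each starts and ends at $y^0$, and all travel is at unit speed.

First travel to $\bar x$, rest for one time unit, and return. This takes less than four time units and stays in $\mathcal L$. The resulting value $R$ of $\rho^\chi$ therefore satisfies $R\le(1+4B)\mathbf 1$ and $m(R)\le a_k$.

Next, for $T>0$, choose a Nash equilibrium $\hat x$ of the game $F+R/T$. By definition,
$$R+T\,r(\hat x)\le(\hat x^\top R)\mathbf 1.$$
Let $\hat y$ be the point of $\mathbb{NE}(F)=\mathcal M$ nearest to $\hat x$, and put $\delta=\|\hat x-\hat y\|$. By compactness and continuity, $\delta\to0$ as $T\to\infty$. Choose $T$ so large that $\delta(\|R\|+2B)\le a_{k+1}-a_k$.

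Travel from $y^0$ to $\hat y$ and then to $\hat x$, rest for time $T$, and return by the same route. On the segment from $y^0$ to $\hat y$, we have $r\le0$. The round thus ends with
$$\rho^\chi\le\big(a_k+\delta\|R\|+2B\delta\big)\mathbf 1\le a_{k+1}\mathbf 1.$$
During this second part of the round, $\rho^\chi\le R+s\,r(\hat x)+2B\delta\mathbf 1$ for some $s\in[0,T]$. The right side is affine in $s$, so it is at most $(2+4B)\mathbf 1$. Hence (17) holds. Together with Step 3, this proves (c)⇒(b) in the stated cases. ∎

**Corollary 1.** *Finite regret forces essential convergence to $\mathbb{NE}(F)$ if and only if $\mathcal L=\mathbb{NE}(F)$. It forces essential convergence to a given point $x^*$ if and only if $x^*$ is a GESS.*

*Proof.* The first statement follows from Theorem 4 and (16). If $\mathcal L\subseteq\{x^*\}$, then $\mathcal M$ is nonempty, so $\mathcal M=\mathcal L=\{x^*\}$ by (16). This says that $x^*$ is a GESS. Conversely, a GESS belongs to $\mathcal M$, and its defining inequality excludes every other point from $\mathcal L$. ∎

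**Example 2.** The equilibrium of a strictly contractive game is a GESS, which recovers [4, Theorem 6] for uniformly continuous trajectories. If $F=\nabla f$ with $f$ concave, then $y^\top r(x)\ge f(y)-f(x)$, so $\mathcal L=\mathbb{NE}(F)$ even without strict concavity. In Rock–Paper–Scissors, $\mathcal L=\Delta_3$. Some restriction on the model, as in Theorem 3, is therefore unavoidable in general contractive games.

**Remark 2.** Essential convergence cannot be upgraded to ordinary convergence without a regularity assumption, even in strictly contractive games. A continuous path may make infinitely many excursions of fixed size away from the equilibrium, with summable durations. Such a path satisfies (17), so a finite-regret model realizes it. In [4], the additional structure enters through a storage function that depends on $x$ alone and serves as a Lyapunov function.

## VIII. CONCLUSIONS

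For arbitrary learning models, finite regret forces essential convergence to $\mathcal L$ and to no smaller closed set. For payoff-based higher-order FTRL, no regret already forces convergence to a single equilibrium in every contractive game, unless the filter is zero. Strict passivity of the filter does not suffice for this conclusion.

Several questions remain open. Theorem 3 gives no rate, and it does not cover $g=0$ when $\operatorname{Re}H$ vanishes at a nonzero frequency. It would also be useful to determine which filters with linear regret still converge in all contractive games.
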